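# Perturbation and stalling in the monotonic build-up simplex algorithm: a dichotomy for totally unimodular feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bilen, Csizmadia and Illés asked for which problem classes a perturbation can remove degeneracy without destroying the pivot bound of their monotonic build-up (MBU) simplex algorithm. We answer this, up to quasi-polynomial factors, for right-hand side perturbations on every minor-closed class of totally unimodular matrices. The answer depends on two families of dual network matrices: those of projective-planar graphs and those of shallow vortex grids.

If the class contains one of these families entirely, then no perturbation fixed in advance works, not even a lexicographic one. There are feasible problems with $n$ variables on which, for every such nondegenerate perturbation, some starting basis and some permitted choices of driving and entering variables give $2^{n^{\Omega(1)}}$ consecutive pivots that do not move the unperturbed solution.

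Otherwise every matrix of the class has a perturbation under which all such sequences have at most $2^{O(\log^3 n)}$ pivots, for all integer right-hand sides, starting bases and choices.

**Keywords:** feasibility problem, monotonic simplex algorithms, degeneracy, stalling, total unimodularity, graph minors.

**Mathematics Subject Classification:** 90C05, 05C83, 05B35.

## 1 Introduction

Perturbing the right-hand side is the oldest remedy for degeneracy. It goes back to Charnes [6], and in lexicographic form to Dantzig, Orden and Wolfe [9]. It prevents cycling, but it need not prevent *stalling*, a long sequence of pivots that leaves the unperturbed solution where it is.

We study stalling for the feasibility problem

$$A\mathbf x=\mathbf b,\qquad \mathbf x\ge \mathbf 0, \tag{1}$$

where $A$ is a totally unimodular (TU) $m\times n$ matrix of rank $m$ and $\mathbf b\in\mathbb Z^m$. Bilen, Csizmadia and Illés [4] adapted the MBU algorithm of Anstreicher and Terlaky [1] to feasibility problems. Under a weak nondegeneracy assumption they bounded its number of pivots by $m\Delta$, for arbitrary choices of the driving and entering variables. For TU matrices they obtained $\Delta\le\|\mathbf b\|_1$. Such problems are usually very degenerate, however, and the standard perturbations ruin $\Delta$. They therefore asked for perturbations suited to particular problem classes.

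For network matrices, Orden's perturbation [16] is suitable. Cunningham [7] showed that the network simplex method can stall exponentially under the corresponding rule, but his example uses general costs. For dual network matrices, a small perturbation amounts to small integer edge weights that give every cycle a nonzero circulation. Such weights are known for graphs on a fixed orientable surface [11] and for graphs excluding a single-crossing minor [3, 10]. Kane, Lovett and Rao [13] proved that complete bipartite graphs need exponential weights.

A lower bound on the size of the weights only defeats the estimate $m\Delta$. It leaves open whether a perturbation with widely spread entries, such as a lexicographic one, keeps the algorithm itself fast.

We decide this for every minor-closed class, that is, every class of TU tableaus closed under pivoting, sign changes and the deletion of rows and columns. Suppose the class contains the dual network matrices of all projective-planar graphs, or those of all shallow vortex grids. Then *every* nondegenerate perturbation allows stalls of length $2^{n^{\Omega(1)}}$ (Theorem 3.1). For every other class, some perturbation limits all stalls to $2^{O(\log^3 n)}$ pivots (Theorem 4.1).

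As in [4], we consider all runs that the algorithm permits. In the lower bound, the starting basis and the driving and entering variables are chosen after the perturbation. The bound therefore does not conflict with results on carefully designed rules, such as the randomized shadow rule of Dadush and Hähnle [8] or the anti-stalling rules of [5, 15]. Nor does it conflict with the bound of Kitahara and Mizuno [14], which counts distinct basic solutions.

The lower bound is the main part of the paper. Its counter is a form of Zadeh's network [21], whose weights are designed by hand. Our task is to find this network, with suitable weights, inside a fixed graph whose real weights are chosen by an opponent. We use pigeonhole arguments on dissociated sets and an absorption argument. The upper bound combines the weights of [11] and the centroid scaling of [3, 10] with structure theorems of Seymour [19] and of Thilikos and Wiederrecht [20].

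Section 2 fixes the terminology. Section 3 constructs the long stalls, and Section 4 constructs the good perturbations. Open questions are collected in Section 5.

## 2 Definitions and notations

For a basis $B$, the tableau $B^{-1}A=(t_{ij})$ has entries $0,\pm1$. A right-hand side $\mathbf b'$ is *nondegenerate* if $B^{-1}\mathbf b'$ has no zero entry for any basis $B$.

On a nondegenerate problem, the MBU algorithm of [4] starts from any basis and works as follows.

1. If no basic variable is negative, stop. Otherwise choose a negative one, $x_r$, as the *driving variable*.
2. Choose a nonbasic $x_s$ with $t_{rs}<0$. If there is none, the problem is infeasible.
3. Increase $x_s$ until $x_r$ or a positive basic variable reaches zero, and pivot that variable out. Go to step 1 if it was $x_r$, and to step 2 otherwise.

A *run* is any pivot sequence permitted by these rules.

**Definition 2.1.** A *perturbation* of (1) is a nondegenerate vector $\mathbf b'\in\mathbb R^m$ with $\|B^{-1}(\mathbf b'-\mathbf b)\|_\infty<1/2$ for every basis $B$. A *stall* is a sequence of consecutive pivots of a run for $\mathbf b'$ along which the basic solution for $\mathbf b$ does not change.

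Every lexicographic rule with a fixed reference basis is a perturbation in this sense, with sufficiently small $\epsilon$.

The rows of the tableaus $B^{-1}A$ and their negatives are the *elementary vectors* of $A$. They are the nonzero vectors of minimal support in the row space, scaled to have entries $0,\pm1$. The columns of $A$ represent a regular matroid, which determines $A$ up to row operations and column signs. We refer to [17] for matroid theory. A *dual network matrix* of a graph $G$ represents the cographic matroid $M^*(G)$. Its elementary vectors are the oriented cycles of $G$.

Cycles are always simple. *Weights* on a graph satisfy $w(u\to v)=-w(v\to u)$, and the weight of an oriented path or cycle is the sum along it. A *signed sum* is a linear combination with coefficients $0,\pm1$. It is *nontrivial* if some coefficient is nonzero.

The *shallow vortex grid* $S_k$ of [20] is the product of a cycle $u_1\dots u_{4k}$ and a path on $k$ vertices, with the edges $u_{4i-3}u_{4i-1}$ and $u_{4i-2}u_{4i}$ $(1\le i\le k)$ added on the first copy of the cycle.

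**Definition 2.2.** A minor-closed class $\mathcal M$ of regular matroids is *obstructed* if it contains $M^*(G)$ for every projective-planar graph $G$, or contains $M^*(S_k)$ for every $k$. A TU matrix *belongs to* $\mathcal M$ if its column matroid does.

## 3 Long stalls under every perturbation

### 3.1 Bridge chains

We first describe the weighted subgraph that causes a long stall.

**Definition 3.1.** A *bridge chain* of length $K$ consists of disjoint cycles $Z_1,\dots,Z_K$ and *connectors* $R_1,\dots,R_{K+1}$, as follows.

- $Z_g$ contains four vertices $a_g,b_g,c_g,d_g$ in this cyclic order.
- $R_1$ is an $a_1$–$c_1$ path, and $R_{K+1}$ is a $b_K$–$d_K$ path.
- Every other $R_g$ is a pair of disjoint paths joining $\{b_{g-1},d_{g-1}\}$ to $\{a_g,c_g\}$.
- The connectors are disjoint and meet the cycles only in their ends.

Put $I_g=R_1\cup Z_1\cup\dots\cup Z_{g-1}\cup R_g$. A *test cycle of level $g$* runs from $a_g$ to $c_g$ in $I_g$ and returns along one of the two arcs of $Z_g$. The chain is *coherent* if, for each $g$, the weights of all test cycles of level $g$ are nonzero and have the same sign.

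To check coherence, choose edges $e_{2g-1}\in R_g$ and $e_{2g}\in Z_g$ for $g\le K$. The other edges of $I_K\cup Z_K$ form a spanning tree of it. Orient the fundamental cycle of $e_i$, and let $\omega_i$ be its weight. A test cycle of level $g$ has weight

$$\theta_g\,\omega_{2g-1}+(0\text{ or }\theta'_g\,\omega_{2g})+(\text{a signed sum of }\omega_1,\dots,\omega_{2g-2}),$$

where the signs $\theta_g,\theta'_g$ do not depend on the test cycle. So the chain is coherent if every $g$ satisfies one of the conditions

$$|\omega_{2g-1}|>|\omega_{2g}|+\sum_{i\le 2g-2}|\omega_i|, \tag{2}$$

$$\theta_g\,\omega_{2g-1}>\sum_{i\le 2g-2}|\omega_i|\quad\text{and}\quad \theta'_g\,\omega_{2g}>0. \tag{3}$$

**Proposition 3.1.** For a coherent chain, $I_K\cup Z_K$ has a sequence of $2^{K+1}-1$ spanning trees such that consecutive trees differ by one edge exchange and the weight of the tree path from $b_K$ to $d_K$ strictly increases.

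*Proof.* We use induction on the level $g$ and drop the subscript from $a,b,c,d$. We may assume that the test cycles of level $g$ are positive, since otherwise we can swap the names of $a$ and $c$.

The graph $I_g$ has a sequence of $2^g-1$ trees along which the weight of the $a$–$c$ path increases. For $g=1$ this is trivial. For $g>1$, add the paths of $R_g$ to the trees of level $g-1$, and reverse the sequence if necessary.

To extend such a tree over $Z_g$, delete one edge from each of the arcs $abc$ and $cda$. This attaches each of $b$ and $d$ to $a$ or to $c$. Now proceed as follows.

1. Attach $b$ to $c$ and $d$ to $a$, and run the inner sequence backwards.
2. Reattach $b$ to $a$.
3. Reattach $d$ to $c$.
4. Run the inner sequence forwards.

In steps 1 and 4 the weight of the $b$–$d$ path increases by induction. In each of steps 2 and 3 it increases by the weight of a test cycle. We obtain $2(2^g-1)+1$ trees. □

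Next we turn tree exchanges into pivots. Let $G$ be a connected simple graph with linearly ordered vertices, and let $E_0\subseteq E(G)$. Take a free variable $\pi_v$ for each vertex and a free variable $\pi_e$ for each edge. Require the following quantities to be nonnegative:

$$
\begin{aligned}
&x_{e,u}=\pi_e-\pi_u,\quad x_{e,v}=\pi_e-\pi_v &&(e=uv\in E(G)),\\
&y_e=\pi_v-\pi_u-1 &&(e=uv\in E_0,\ u<v).
\end{aligned}\tag{4}
$$

This system is feasible. Eliminating $\pi$ gives a problem (1) with $\|\mathbf b\|_\infty\le n$. Its matrix is the fundamental cycle matrix of a graph $D(G)$, obtained by subdividing every edge of $G$ and adding a new copy of each edge of $E_0$. The bases are the complements of the spanning trees of $D(G)$.

**Proposition 3.2.** Every perturbation of (4) defines weights on $G$, nonzero on all cycles, with the following property. If $G$ contains a coherent chain of length $K$ whose last connector has an edge in $E_0$, then some run has a stall of at least $2^K$ pivots, all with the same driving variable.

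*Proof.* Write $\mathbf b'=\mathbf b+A\mathbf q$. The perturbation adds the entries of $\mathbf q$ to the right-hand sides of (4). For $e=uv$ put $w(u\to v)=q_{e,v}-q_{e,u}$. Then

$$x_{e,u}-x_{e,v}=\pi_v-\pi_u-w(u\to v).$$

Call $e$ *tight* if this difference is zero.

Given a spanning tree $T$ of $G$, choose $\pi$ so that the edges of $T$ are tight and $\min(x_{e,u},x_{e,v})=0$ for all $e$. This is a basic solution. Its nonbasic variables are both $x$-variables of each tree edge and one vanishing $x$-variable of each other edge. The remaining $x$-variable of a non-tree edge is the absolute weight of its fundamental cycle. By nondegeneracy, every cycle therefore has nonzero weight.

For all these bases the unperturbed solution is $\mathbf x=\mathbf 0$, $\mathbf y=-\mathbf 1$. In particular, all perturbed $y$-variables are negative.

Let $st\in E_0$ lie on $R_{K+1}$, with $s<t$, and take $y_{st}$ as the driving variable. Extend the trees of Proposition 3.1 to spanning trees of $G$ by a fixed edge set that includes $R_{K+1}-st$. After reversing the sequence if necessary, $\pi_t-\pi_s$ increases along it.

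Consider one exchange $T\to T-f+f'$. The edge $f$ separates $s$ from $t$ in $T$, and the exchange raises all vertex potentials on the side of $t$ by the same positive amount. Perform this shift continuously. The edges of the cut become tight one at a time, because no cycle has weight zero.

Between two consecutive such moments, one nonbasic variable grows from zero, and $y_{st}$ grows at the same rate. The step ends when the first positive basic variable reaches zero, and $y_{st}$ is still negative then. This is a pivot of the MBU algorithm. Thus each exchange consists of at least one pivot, and none of them moves the unperturbed solution. □

### 3.2 Two grids and their signed sums

Let $K$ be large, and put

$$\ell=K^6,\qquad L_0=K^{21},\qquad L=K^{23},\qquad \kappa=2^K,\qquad N=K^C,$$

where $C$ is a large absolute constant. The figures below need only $K^{O(1)}$ rows and columns, with an exponent independent of $C$, so they fit into a grid of order $N$.

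Start with the grid on the vertices $(x,y)$, $0\le x,y\le N$. We use two modifications of it.

- $V_N$ is obtained by adding *crosses* along the top row. These are the pairs of edges $(4i,N)(4i+2,N)$ and $(4i+1,N)(4i+3,N)$.
- $P_N$ is obtained by identifying antipodal points of the boundary. It is a grid on the projective plane.

The *basic cycles* are the unit squares and, in $V_N$, the triangles formed by a crossing edge and two top edges. Every cycle of $V_N$, and every boundary of a disc in $P_N$, is an integer combination of basic cycles whose coefficients have absolute sum at most $N^4$.

We shall show that both graphs contain a coherent chain of length $K$ for all weights that are nonzero on every cycle. A small change of the weights preserves the signs of all cycles. So we may assume that the edge weights are linearly independent over $\mathbb Q$.

The *modulus* of a set of cycles is the least absolute value of a nontrivial signed sum of their weights. Let $\varepsilon>0$ be the largest modulus of a set of $L_0$ basic cycles. Fix a set that attains it, and call its members *special*. A number is *negligible* if its absolute value is at most $K^{O(1)}\varepsilon$. Negligible numbers are much smaller than $\kappa\varepsilon$.

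We can select $K^9$ special cycles that are pairwise at least $100K$ apart in the $x$-coordinate, or pairwise that far apart in the $y$-coordinate. Indeed, if the first is impossible, then a vertical strip of width $200K$ contains $K^{12}$ special cycles, and the second follows.

The choice of $\varepsilon$ has two consequences. The first is that large families can always be cancelled.

**Proposition 3.3.** Take $L$ vectors with at most $2K$ coordinates, each coordinate being the weight of a cycle of $V_N$ or of a disc boundary in $P_N$. Then some nontrivial signed sum of these vectors is negligible in every coordinate.

*Proof.* Let $S$ be a maximal set of basic cycles with modulus greater than $\varepsilon$. Then $|S|<L_0$, and the weight of each basic cycle is within $\varepsilon$ of a signed sum of the weights of $S$.

Hence every coordinate of a subset sum of our vectors is within $LN^4\varepsilon$ of an integer combination of the weights of $S$, with coefficients bounded by $LN^4$. There are at most $(2LN^4+1)^{2KL_0}<2^L$ choices for all these coefficients. Two subsets receive the same choice, and their difference is the required signed sum. □

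The second consequence is that the special cycles supply many different orders of magnitude, even when arbitrary weights are added to them.

**Proposition 3.4.** Let $\nu\le K^2+1$. Suppose we are given $\nu$ families, each consisting of two lists $\mathbf v_1,\dots,\mathbf v_\ell$ and $\mathbf v'_1,\dots,\mathbf v'_\ell$ in $\mathbb R^\nu$. In each family, let the first coordinates of the vectors $\mathbf v'_j-\mathbf v_j$ be, up to sign, the weights of $\ell$ distinct special cycles.

Then we can number the families $1,\dots,\nu$ and choose a signed sum $\mathbf z^g$ from one list of family $g$, so that the numbers $\gamma_g=\max_{i\le g}|z^g_i|$ satisfy

$$\gamma_1\ge\kappa\varepsilon,\qquad \gamma_{g+1}\ge\kappa\gamma_g,\qquad |z^g_i|\le\gamma_i/\kappa\quad(i>g). \tag{5}$$

*Proof.* For each list we keep a partition of the subsets of $\{1,\dots,\ell\}$, initially with one class. Call a vector *available* if it is the difference of two subset sums from the same class, in a list of a family that has no number yet.

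For $g=\nu,\dots,1$, choose an available vector $\mathbf z^g$ maximizing $\max_{i\le g}|z_i^g|$, and give its family the number $g$. In every remaining class, each coordinate $i\le g$ then varies by at most $\gamma_g$. Split the class into at most $\kappa^\nu$ parts in which these coordinates vary by at most $\gamma_g/\kappa$. This ensures the second and third inequalities of (5).

Consider the last family at the moment when $\mathbf z^1$ is chosen. The common refinement of its two partitions has at most $\kappa^{2\nu^2}$ classes. So one class contains at least $2^\ell\kappa^{-2\nu^2}\ge\kappa^2$ subsets. Over these subsets, the first coordinates of the sums of $\mathbf v_j'-\mathbf v_j$ are pairwise at least $\varepsilon$ apart, and they vary by at most $2\gamma_1$. Thus $2\gamma_1\ge(\kappa^2-1)\varepsilon$, which gives the first inequality. □

### 3.3 The grid with crosses

In $V_N$ the crosses let us attach cycles to one another with arbitrary orientations. We use this to make every $Z_g$ negligible and to satisfy (2).

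**Proposition 3.5.** For any weights that are nonzero on all cycles, $V_N$ contains a coherent chain of length $K$ whose last connector has a non-crossing edge.

*Proof.* Cut the grid into 100 equal subsquares. One of them contains at least $K^9/100$ of the separated special cycles. Apart from at most one, these can be reached by disjoint straight strips entering through a side of the subsquare that is not on the boundary of the grid. Each strip can end with or without its special cycle. Everything else is drawn near a top corner far from this subsquare.

*Ports, ribbons and combs.* Fix a row slightly below the top row. *Ports* are well separated two-edge segments of it. The *ribbon* between two ports is the cycle formed by these ports and two nested U-shaped paths below the row, where each U is as deep as it is wide. Two ribbons are disjoint if their pairs of ports are nested or lie side by side.

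A *comb* is an oriented cycle drawn above a stretch of consecutive ports. It touches the row in a prescribed subset of these ports and traverses each of them in a prescribed direction. Every prescription can be realized. Take two horizontal strands joined at both ends, and let the lower one dip to the chosen ports. Wherever the direction must change, exchange the strands through a cross.

*Layout.* From left to right we place $K^2+1$ *scale groups*, with a *flat group* between any two consecutive ones. A scale group consists of $\ell$ combs. A flat group consists of $2L$ *blocks*. A block consists of a *left comb*, $L$ *inner combs* and a *right comb*, in this order.

Each comb has first its ports for links from the left and then its ports for links to the right, as defined below. It also has the following additions.

- A comb of a scale group contains one extra port between these two sets.
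- A left comb contains one extra port at its right end, and a right comb contains one at its left end.
- An inner comb begins with a *head*. Here it runs along the row through four vertices $a,b,c,d$, where $bcd$ is a port. A further port $a'a$ lies to the left and meets the comb only in $a$.

Each head has a *hook*. This is a path that rises from $a'$, passes the upper strand through a cross, and descends between the two strands to $c$. It meets the comb only in $c$.

*Links.* For every two combs $p,q$ with $p$ to the left of $q$, and each $\eta=\pm1$, reserve $L$ ports on each comb and join them by $L$ nested ribbons $Y_i$. By Proposition 3.3, some nontrivial signed sum $\sum\sigma_iY_i$ has negligible weight. We call it a *link*.

We prescribe that $p$ contains the port of every $Y_i$ with $\sigma_i\ne0$, in the direction opposite to $\sigma_iY_i$. We prescribe that $q$ contains the port of exactly one of these ribbons, with $\eta q$ opposite to $\sigma_iY_i$ there. Then $p+\sum\sigma_iY_i+\eta q$ is a single cycle. These prescriptions fix all the combs.

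Now take any set of combs with any signs, and insert the appropriate link, or its negative, between consecutive ones. These links lie side by side. So we obtain a single cycle, whose weight differs negligibly from the signed sum of the weights of the combs. We call this operation *joining*. It also applies to combs that have been enlarged to bigger cycles, provided the enlargements avoid the links and each other.

*The cycles $Z$.* In each block apply Proposition 3.3 to the inner combs, and join those that occur in the signed sum. This gives a cycle $Z$ of negligible weight. Let $a,b,c,d$ be the head of its leftmost comb.

Enlarge the left comb by the ribbon from its extra port to $a'a$, and replace the port $a'a$ by the hook followed by the path $cba$. Call the resulting cycle $\lambda$. Enlarge the right comb by the ribbon from its extra port to $bcd$, and call the resulting cycle $\rho$. This last ribbon passes beneath the links of $Z$. Thus $\lambda$ meets $Z$ exactly in $abc$, and $\rho$ meets $Z$ exactly in $bcd$.

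In a flat group, consider the blocks whose $w(\lambda)$ cannot be made negligible by adding a signed sum of the $w(\lambda)$ of earlier blocks. There are fewer than $L$ of them. Otherwise, apply Proposition 3.3 to $L$ such blocks and look at the last one in the signed sum. The same holds for $w(\rho)$ and later blocks. So the group has a *winning* block for which both cancellations are possible.

*The scales.* Enlarge each comb of a scale group by a strip that descends from its extra port, passes beneath all ribbons, and leads to its own special cycle. These strips can be drawn parallel and disjoint. Their two possible endings give two lists of weights for each group.

Apply Proposition 3.4 with $\nu=K^2+1$, repeating each weight in all coordinates. Every scale group yields a signed sum of absolute value at least $\kappa\varepsilon$, and any two of these values differ by a factor of at least $\kappa$. By the Erdős–Szekeres theorem, they are monotone on some $K+1$ groups. Keep these groups, and keep one flat group between each two consecutive ones.

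*The chain.* Let $Z_1,\dots,Z_K$ be the cycles of the winning blocks of the kept flat groups. For each kept scale group, join the following cycles, from left to right:

1. the cycle $\rho$ of the preceding winner, and the cycles $\rho$ that cancel it;
2. the enlarged combs in the signed sum of the scale group;
3. the cycles $\lambda$ that cancel that of the next winner, and that winner's $\lambda$.

Item 1 is absent for the first group, and item 3 for the last. The positions of the extra ports ensure that each link either passes beneath an enlargement or lies beside it.

The resulting cycle meets the preceding $Z$ exactly in $bcd$ and the next one exactly in $abc$. Removing the edges and inner vertices of these paths leaves a connector, so we have a bridge chain. Each connector contains non-crossing edges.

Reverse the chain if necessary, so that the scales increase. The numbers $\omega_{2g}=\pm w(Z_g)$ are negligible. The fundamental cycle of $e_{2g-1}$ differs from the $g$th joined cycle, up to sign, by a signed sum of $Z_{g-1}$ and $Z_g$. So $|\omega_{2g-1}|$ differs negligibly from the $g$th scale, and (2) holds. □

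### 3.4 The projective grid

In $P_N$ we draw the chain with nested cycles. The cycles $Z_g$ then enclose the earlier levels, and we aim at (3) instead of (2).

Put $\nu=2K$. A *nest* is a sequence of discs $D_1\subset\dots\subset D_\nu$, each a union of squares and each contained in the interior of the next. The cycle $\partial D_i$ is its $i$th *lane*. An orientation of $D_\nu$ orients all lanes, and the vector of their weights is the *weight* of the nest.

Two neighbouring nests with the same orientation can be joined into one by nested bands. This remains possible if the second nest has only the lanes $g,\dots,\nu$. The first $g-1$ lanes are then not affected.

**Proposition 3.6.** For any weights that are nonzero on all cycles, $P_N$ contains a coherent chain of length $K$.

*Proof.* By the symmetries of the square, we may assume that $\nu\ell$ special squares lie in the upper left quarter, at least $100K$ apart in the $x$-coordinate and that far from the vertical sides of the quarter. Let $\Omega$ be the rectangle $N/8\le y\le3N/8$. Inside $\Omega$ we call the counterclockwise orientation *positive*.

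*Step 1: elements.* For each of these special squares draw two thin nests, called *bars*, side by side. They leave the top of $\Omega$, run vertically through the upper left quarter, cross the identified boundary once, and return to the bottom of $\Omega$. The first lane of one bar passes along the special square, which may be included in $D_1$ or not.

Orient the two bars oppositely. We call the pair an *element*, and its weight is the sum of the weights of the bars. Crossing the identified boundary reverses orientation. Therefore, whichever sign is given to the element, the following holds.

(∗) Each bar has exactly one positive end in $\Omega$. At each end of the element, one bar is positive and the other is negative.

Each end of each element leads to its own *site* along the top or bottom of $\Omega$. A site is a row of $hL_0+1$ square boxes of side $\tau=K^{32}$, with margins of width $100K$, where $h=4\nu\tau^3$. Its *front* faces the interior of $\Omega$. The two bars reach the two ends of the row from behind and run along it towards each other.

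*Step 2: a free box in every site.* Choose a maximal set of squares, at most one from each box, with modulus greater than $\varepsilon$. It has fewer than $L_0$ members. Set its boxes aside, and repeat until $h$ sets have been chosen. At least one box remains. We call it the *free box* and let both bars end in it.

By maximality, the weight of each square $f$ of the free box is within $\varepsilon$ of a signed sum of each of the $h$ sets. Assign $2\tau$ of the sets to each triple $(f,i,\eta)$, where $i$ is a lane and $\eta=\pm1$.

In the boxes of such a set, bend the bar so that lane $i$ passes along the chosen square. Leave enough room that the square can be switched into or out of $D_i$. Whether it starts inside or outside determines the sign of the switch. We choose the starting states so that switching the squares of the signed sum changes coordinate $i$ of the weight by $\eta\,w(f)$, up to an error of at most $\varepsilon$. The elements are now fixed, and they have the following property.

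(∗∗) Using only switches outside the free box, we can add to any lane the weight of any integer combination of squares of the free box with coefficients at most $2\tau$ in absolute value, up to a negligible error.

*Step 3: choosing elements.* Divide the elements into $\nu$ families of size $\ell$. Including or omitting the special squares gives the two lists of each family. Apply Proposition 3.4.

Keep only the elements that occur in the sums $\mathbf z^g$, with their signs and in their chosen versions. Say that those in $\mathbf z^g$ have *level* $g$. Choose $i(g)\le g$ with $|z^g_{i(g)}|=\gamma_g$. In the elements of level $g$ keep the lanes $i(g),g+1,\dots,\nu$, and rename lane $i(g)$ as lane $g$.

By (5), the total weight of all the lanes numbered $i$ is

$$\pm\gamma_i+\sum_{g<i}z^g_i,\qquad\text{where}\quad \Big|\sum_{g<i}z^g_i\Big|\le\nu\gamma_i/\kappa. \tag{6}$$

We can prescribe the sign of each $\gamma_i$ in (6), since $\mathbf z^i$ may be replaced by $-\mathbf z^i$.

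*Step 4: joining.* Choose one site of an element of level 1 as the *hub*. From the front of its free box draw $L$ parallel thin nests, called *ribbons*, to the free box of each other kept site. The ribbons going to a site of level $g$ have the lanes $g,\dots,\nu$. All ribbons can be drawn disjointly, since they form a star in the disc bordered by the sites.

In each bundle of $L$ ribbons, Proposition 3.3 gives a nontrivial signed sum that is negligible in all lanes. Delete the ribbons that do not occur in it. Among the others, call the one nearest to the positive bar of the target site the *leader*. After negating the sum if necessary, the leader is positive.

Now make the following joins, all inside free boxes.

- At the hub, join every positive ribbon to the positive bar.
- At the target, join the leader to the positive bar.
- At the target, join every negative ribbon to the negative bar.

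All other ribbon ends stay closed. These joins can be made without crossings. At the hub only one bar is used. At the target, the leader is the outermost remaining ribbon on the side of the positive bar, and the negative bar extends behind all the others.

By (∗), every bar other than the positive bar of the hub is joined to that bar by exactly one leader. Every other ribbon is attached at exactly one end. So the pieces are joined in the pattern of a tree, with consistent orientations, and they form a single nest $D_1^*\subset\dots\subset D_\nu^*$.

*Step 5: the chain.* In the free box of the hub, draw a small bridge chain with concentric cycles $Z_1,\dots,Z_K$. Draw $R_1$ inside $Z_1$ and $R_{K+1}$ outside $Z_K$.

There is a curve that starts outside this drawing and crosses, in order, an edge of $Z_K$, an edge of $R_K$, an edge of $Z_{K-1}$, and so on, ending with an edge of $R_1$. Take these edges as $e_\nu,\dots,e_1$. Pulling them out along the curve turns them into nested fingers, with $e_1$ innermost.

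Let the positive bar of the hub end opposite these fingers. Cut off the tips of the fingers and of the lanes, and connect the loose ends. This replaces $e_i$ by a path that follows $\partial D_i^*$. The result is a bridge chain in $P_N$. Let $C_i$ be the fundamental cycle of an edge of the path that replaced $e_i$, oriented like $\partial D_i^*$.

*Step 6: the weights.* Outside the free boxes, $C_i$ coincides with the signed sum of the $i$th lanes of the kept bars and ribbons. In each free box the difference is a circulation with entries at most 2 in absolute value. It is therefore a combination of squares with coefficients at most $2\tau$ in absolute value. It vanishes at the sites that have no lane $i$.

We cancel these differences by (∗∗). The ribbons contribute only a negligible amount. So $\omega_i=w(C_i)$ differs negligibly from (6). It has the prescribed sign, and $\gamma_i/2\le|\omega_i|\le2\gamma_i$.

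The signs $\theta_g,\theta'_g$ depend only on the small drawing of Step 5, because the nest is positive at the hub. We can therefore prescribe the signs in Step 3 to match them. Since $\gamma_{i+1}\ge\kappa\gamma_i$, condition (3) holds. □

The two constructions together give the lower bound.

**Theorem 3.1.** *There is a constant $c>0$ such that every obstructed class contains TU matrices $A$, with arbitrarily large numbers $n$ of columns, that have the following property. For some integer $\mathbf b$ with $\|\mathbf b\|_\infty\le n$, problem (1) is feasible, and for every perturbation some run of the MBU algorithm, from a suitable starting basis, has a stall of at least $2^{n^c}$ pivots.*

*Proof.* Use system (4) for $G=P_N$ or $G=V_N$, where $E_0$ is the set of non-crossing edges.

The graph $D(P_N)$ is projective-planar. The graph $D(V_N)$ consists of a plane graph in a disc together with crosses on consecutive quadruples of boundary vertices. Approximating this drawing in a fine cylindrical grid shows that $D(V_N)$ is a minor of some $S_k$. So in one of the two cases the matrix belongs to the class.

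It has $n=O(N^2)=K^{O(1)}$ columns. Proposition 3.2, with Proposition 3.5 or 3.6, gives a stall of $2^K$ pivots. □

All eligible entries in the row of the driving variable equal $-1$. These runs therefore also obey the largest coefficient rule for the entering variable, with suitable tie-breaking.

## 4 Perturbations that prevent long stalls

Fix a minor-closed class $\mathcal M$ that is not obstructed. It omits $M^*(H)$ for some projective-planar graph $H$, and it omits some $M^*(S_k)$. The constants in this section depend on $\mathcal M$.

We look for an integer vector $\mathbf w$ of small norm with $\mathbf z^T\mathbf w\ne0$ for all elementary vectors $\mathbf z$. We say that such a vector *detects* $\mathbf z$. Norms are $\ell_1$-norms. A bounded number of integer vectors of norm at most $W$ can be combined, as digits in base $W+2$, into one vector of norm $(W+2)^{O(1)}$ that detects whatever any of them detects.

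The first tool passes from the nodes of a tree to the whole tree.

**Proposition 4.1.** Let $\mathcal Z$ be a set of nonzero vectors in $\{0,\pm1\}^E$, and assign each element of $E$ to a node of a tree $\mathcal T$. Say that $\mathbf z$ *visits* a node $t$ unless its whole support is assigned to one component of $\mathcal T-t$.

Suppose that for every $t$ some integer vector $\mathbf u_t$ of norm at most $W$ detects all $\mathbf z\in\mathcal Z$ visiting $t$. Then an integer vector of norm at most $|E|(2W+2)^{\log_2|E|}$ detects all of $\mathcal Z$.

*Proof.* For a subtree $U$ holding $j\ge1$ elements, we construct a vector $\mathbf w_U$ supported on these elements. It will have norm at most $j(2W+2)^{\log_2j}$ and detect every $\mathbf z$ supported there. For $j=1$ take a unit vector.

Otherwise choose $t$ so that each component of $U-t$ holds at most $j/2$ elements. Let $\mathbf w'$ be the sum of the vectors of these components. Put

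$$\mathbf w_U=(1+\|\mathbf w'\|_1)\,\mathbf u_t|_U+\mathbf w'.$$

The norm bound follows by induction. If $\mathbf z^T\mathbf u_t\ne0$, the first term dominates. If not, $\mathbf z$ is supported in one component, and $\mathbf w'$ detects it. □

### 4.1 Dual network matrices

We use two published results.

- Thilikos and Wiederrecht [20, Theorem 7]: for every $k$ there is an $\alpha$ such that every graph with no $S_k$ minor has a tree decomposition of adhesion at most $\alpha$ in which every torso has Euler genus at most $\alpha$ after the deletion of at most $\alpha$ *apex* vertices.
- Robertson and Seymour [18]: if $H$ embeds in a surface other than the sphere, then every graph embedded there with sufficiently large face-width has an $H$ minor.

**Proposition 4.2.** If $G$ has $n$ edges and has neither $H$ nor $S_k$ as a minor, then an integer vector of norm $2^{O(\log^2n)}$ detects all its cycles.

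*Proof.* Loops can be given weight 1 and removed. Take the tree decomposition above, and embed each component of each torso minus its apices with minimum Euler genus.

We first refine the decomposition. Whenever there is a noncontractible triangle, make its vertices apices and re-embed. The resulting components have smaller Euler genus, so this happens a bounded number of times for each torso.

Next split each bag into its components, and split it along every triangle that does not bound a face. Add the apices to all parts. Each old adhesion set is a clique of the torso, so it lies in one part. A connected embedded graph in which all triangles bound faces contains no $K_4$ unless it is $K_4$. In that case we make its vertices apices too.

After this refinement, each adhesion set has at most three non-apex vertices in each of its two bags. If there are three, they bound a face. Assign every edge to a bag containing its ends. By Proposition 4.1 it suffices to detect, with polynomial norm, the cycles that visit a given bag $\beta$.

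The *bridges* of $\beta$ are the edges with both ends in $\beta$, and the components of $G-\beta$ together with their attaching edges. Number them $1,2,\dots$. A cycle that visits the bag uses at least two bridges.

Let $S_j'$ be the set of non-apex attachments of bridge $j$, so that $|S'_j|\le3$. Bridges with the same set form a *group*. Let $\partial_j(v)$ be the net outflow of $\mathbf z$ at $v$ along bridge $j$. This is a linear form in $\mathbf z$. For a cycle and a fixed $v\in\beta$, either all $\partial_j(v)$ vanish, or exactly two are nonzero, with values $1$ and $-1$.

For each apex $v$ we use the form $\sum_j j\,\partial_j(v)$. It remains to treat the cycles that change bridges only at non-apex vertices.

Suppose first that such a cycle lies in one group. For $i=1,2,3$ use the form $\sum_j j\,\partial_j(v_{ij})$, where $v_{ij}$ is the $i$th vertex of $S'_j$, if it exists, in a fixed ordering of the vertices. One of these three forms detects the cycle.

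Suppose next that it meets several groups. Then it meets each of them in a single path, since a group has at most three non-apex attachments. Form a graph $\Gamma$ on the non-apex vertices of $\beta$. Add an edge for each group with two attachments, and a vertex of degree three for each group with three. The net outflows of the groups define a linear map that takes our cycle to a cycle of $\Gamma$.

The graph $\Gamma$ has bounded Euler genus, since the new vertices can be placed in faces. It is a minor of $G$, so it has no $H$ minor. Now $H$ embeds in every nonorientable surface. By [18], whenever a component of $\Gamma$ is embedded in such a surface of bounded genus, some noncontractible closed curve meets it only in a bounded number of vertices. Deleting these vertices leaves components of smaller Euler genus. By repetition we find a bounded set $X$ such that $\Gamma-X$ has bounded orientable genus.

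The cycles through a vertex of $X$ are detected by numbering the edges at that vertex, as above. For a component of $\Gamma-X$ with a cellular embedding in the orientable surface of genus $g$, we use $2g+1$ forms, following [11].

- The first $2g$ are the intersection numbers with dual cycles that generate the homology. They all vanish only on cycles that bound a set of faces.
- The last is a flow in the dual graph that sends one unit from every face to a fixed face. On a bounding cycle its absolute value is the number of faces on the side not containing the fixed face, which is positive.

Corresponding forms of different components can be added. In total we have used a bounded number of forms of polynomial norm, and they can be combined into one. □

### 4.2 Totally unimodular matrices

We use Seymour's decomposition theorem ([19]; see [17, Theorem 13.1.1]) in tree form (compare [2, 12]), keeping the elements that the 2-sums and 3-sums would delete.

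*A regular matroid $M$ on $n$ elements is a restriction of a regular matroid $\hat M$ on $O(n)$ elements that is a union of pieces indexed by the nodes of a tree. Each piece is graphic, cographic or $R_{10}$, and is isomorphic to a minor of $M$, up to parallel elements. For each tree edge, the spans of its two sides meet in the span of a gluing set contained in both adjacent pieces. This set is empty, one element or a triangle.*

**Proposition 4.3.** For every TU matrix $A$ in $\mathcal M$, an integer vector of norm $2^{O(\log^3n)}$ detects all elementary vectors.

*Proof.* Each piece has a detecting vector of norm $2^{O(\log^2n)}$, in which extra parallel elements get weight zero. For cographic pieces this is Proposition 4.2, and for $R_{10}$ powers of two suffice.

For a graphic piece the elementary vectors are minimal cuts. Take a flow that sends one unit from each vertex to a fixed root of its component. Its value across a minimal cut is the number of vertices on the side without the root.

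Take a TU representation of $\hat M$, and assign each element to a piece containing it. Let $\mathbf z$ be an elementary vector that visits $t$. Regard it as a linear functional $\varphi$ on the column space.

The functional $\varphi$ does not vanish on piece $t$. Otherwise we could keep it on one branch at $t$ and replace it by zero on the others. This would reduce its support.

Moreover, its restriction to the piece is elementary. Suppose that a nonzero functional $\varphi'$ has strictly smaller support on the piece. On each gluing set, $\varphi'$ is a multiple of $\varphi$. This is clear for one element. On a triangle, $\varphi$ vanishes on some element, because three numbers $\pm1$ cannot sum to zero. Then $\varphi'$ vanishes there too, and the claim follows since a triangle has rank two. Extending $\varphi'$ to each branch by the corresponding multiple of $\varphi$ contradicts the minimality of the support of $\mathbf z$.

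Proposition 4.1 now gives a detecting vector of norm $2^{O(\log^3n)}$ for $\hat M$.

Finally, extend a basis of $M$ to a basis of $\hat M$. Every elementary vector of $A$ extends to an elementary vector for $\hat M$ that vanishes on the added basis elements. This extension is linear, and its coefficients are tableau entries. So the detecting vector pulls back to $A$, and its norm grows by a factor of at most $n$. □

We can now bound all runs of the algorithm.

**Theorem 4.1.** *Let $\mathcal M$ be a minor-closed class of regular matroids that is not obstructed. For every TU matrix $A$ in $\mathcal M$ there is a vector $\mathbf p$ such that, for every integer $\mathbf b$, the vector $\mathbf b+\mathbf p$ is a perturbation with the following properties.*

1. *Every stall has at most $2^{O(\log^3n)}$ pivots.*
2. *Every run has at most $2^{O(\log^3n)}(1+\|\mathbf b\|_1)$ pivots.*
3. *Every run ends with a feasible basis of (1), or correctly reports that (1) is infeasible.*

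*Proof.* Let $\mathbf w$ be the vector of Proposition 4.3, and let $W$ be its norm. Put

$$\mathbf w'=\mathbf w+(W+1)\mathbf 1,\qquad W'=(n+1)(W+1),\qquad \mathbf p=\frac{A\mathbf w'}{3W'}.$$

Then $\mathbf w'\ge\mathbf 0$, and $1\le|\mathbf z^T\mathbf w'|\le W'$ for every elementary $\mathbf z$. So the entries of $B^{-1}\mathbf p$ have absolute values between $1/(3W')$ and $1/3$. Since $B^{-1}\mathbf b$ is integral, $\mathbf b+\mathbf p$ is a perturbation.

Every pivot raises the driving variable by at least $1/(3W')$, and a run has at most $m$ driving variables. During a stall, a driving variable stays in an interval of length $2/3$. At any basis it is at least $-\|\mathbf b\|_1-1/3$. This proves the first two statements.

If $B^{-1}(\mathbf b+\mathbf p)\ge\mathbf 0$, then $B^{-1}\mathbf b\ge\mathbf 0$ by integrality. If $\mathbf x$ solves (1), then $\mathbf x+\mathbf w'/(3W')$ solves the perturbed problem. This proves the third statement. □

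In the notation of [4], this perturbation has $\Delta\le3W'(1+\|\mathbf b\|_1)$. For the problems of Theorem 3.1, every perturbation has $\Delta\ge2^{n^c}$, because by [4, Proposition 3.3] one driving variable lasts for at most $\Delta$ pivots.

Theorems 3.1 and 4.1 cover all minor-closed classes. As an example, they locate the threshold for excluded complete graphs.

**Corollary 4.1.** For dual network matrices of graphs with no $K_6$ minor, a suitable perturbation makes all stalls quasi-polynomial. For graphs with no $K_7$ minor, there are problems on which every perturbation allows a stall of $2^{n^c}$ pivots from some starting basis.

*Proof.* The graph $K_6$ is projective-planar and is a minor of $S_{18}$ [20], so the first class is not obstructed. No projective-planar graph has a $K_7$ minor, so the second class is obstructed. □

## 5 Conclusion

Within a minor-closed class of TU matrices, either a perturbation of the right-hand side keeps all stalls of the MBU algorithm quasi-polynomial, or none fixed in advance keeps them below $2^{n^c}$. Projective-planar graphs and shallow vortex grids decide which case occurs. In an obstructed class, a polynomial bound must come from something other than a fixed perturbation, such as the choice of the entering variable.

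Several questions remain open here. We do not know for exactly which classes the quasi-polynomial bound can be made polynomial, and we have not tried to optimize $c$. Theorem 3.1 also does not cover perturbations chosen after the starting basis is known. Whether these can do better on the two obstructions is the natural next question.
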